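# Semismoothness in parametrized quasi-variational inequalities: a proof by chords

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Outrata. It concerns a finite-dimensional quasi-variational inequality with a $C^1$ operator, $C^2$ convex constraints and linearly independent active gradients. If the associated Karush–Kuhn–Tucker system is strongly regular at a solution, then the local solution map is semismooth at the corresponding parameter. We observe that the chord joining the reference solution to a nearby one consists of approximate solutions. This gives a single inequality for the solution map, and semismoothness follows by examining it at the two ends of the chord. No formula for the directional derivative or the generalized Jacobian is needed.

**Keywords**

Quasi-variational inequality, strong regularity, generalized Jacobian, semismoothness.

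## 1 INTRODUCTION

Many equilibria with state-dependent constraints are modelled by quasi-variational inequalities (QVIs). To apply Newton or bundle methods to such models, one wants the solution to be a semismooth function of the parameter. Outrata (1996, Theorem 4) proved this under a constraint qualification and a stability assumption on the Karush–Kuhn–Tucker (KKT) system. His proof describes the directional derivative by a complementarity system. It then estimates the generalized Jacobian, using one matrix for each set of semiactive constraints and a result of Kyparisis (1990), and compares the two descriptions.

Three other routes are available today.

- One can represent the solution map as a continuous selection of finitely many smooth maps (cf. Pang and Ralph, 1996) and invoke the semismoothness of such selections (Chaney, 1990).
- One can rewrite the KKT system as a semismooth equation and use an inverse or implicit function theorem for semismooth maps (Sun, 2001; Gowda, 2004; Meng, Sun and Zhao, 2005).
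- One can work with coderivatives and the semismooth\* property, and establish directional differentiability separately (Gfrerer and Outrata, 2021, 2024; see Smulansky, Hoheisel and Nghia, 2026, for monotone problems).

The proof below uses none of these theories. Section 2 reproves the Lipschitz stability theorem of Robinson (1980), which is needed just to define the solution map. Section 3 contains the whole proof of semismoothness. Complementarity is preserved along a short chord issuing from the reference solution, and this forces the solution map to be almost affine along rays (Prop. 3). Dividing the resulting inequality by $t$ gives the directional derivative, and dividing it by $1-t$ controls the generalized Jacobian. Section 4 records consequences for numerical methods.

The theorem is not new, and the contents of Section 2 are due to Robinson. The inequality in Prop. 3 is a two-sided, vector-valued form of the one defining *approximately starshaped* functions. For these functions and their links with subdifferentials and semismoothness, see Ngai and Penot (2007) and Boţ and Nechita (2010, Definition 3 and Lemma 6). The closest relative of our chord argument is the observation of Gfrerer and Outrata (2021, Section 3) that finite unions of closed convex sets are semismooth\*. Our contribution is to obtain the inequality directly from Robinson's estimate and to read the whole theorem off it.

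For a locally Lipschitz map $f$, let $\partial_B f(x)$ be the set of limits of Jacobians $\nabla f(x_k)$ taken at points of differentiability $x_k\to x$. The generalized Jacobian is $\partial f(x)=\operatorname{conv}\partial_B f(x)$ (Clarke, 1983).

**Definition 1** (Qi and Sun, 1993). A map $f$ with values in $\mathbb R^m$, Lipschitz near $x_0\in\mathbb R^n$, is *semismooth* at $x_0$ if for every $h\in\mathbb R^n$ there exists the limit

$$\lim_{\substack{V\in\partial f(x_0+th')\\ h'\to h,\ t\downarrow 0}} Vh .$$

Writing $Vh'$ in place of $Vh$ gives the same notion, because the matrices $V$ are bounded.

We use Euclidean norms and denote the closed unit ball by $B$. Superscripts indicate components, and $\nabla_j$ is the derivative with respect to the $j$th argument. The normal cone to a convex set $C$ at $w$ is $N_C(w)$; it is empty if $w\notin C$.

## 2 STABILITY ANALYSIS

Let $\mathcal A\subset\mathbb R^n$ be open and let $F:\mathcal A\times\mathbb R^m\to\mathbb R^m$ be of class $C^1$. Let $G=(g^1,\dots,g^s):\mathcal A\times\mathbb R^m\times\mathbb R^m\to\mathbb R^s$ be of class $C^2$, with each $g^i$ convex in its third argument. Put $\Gamma(x,y)=\{z\mid G(x,y,z)\le 0\}$. The QVI with parameter $x\in\mathcal A$ asks for $y\in\Gamma(x,y)$ satisfying

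$$\langle F(x,y),\,z-y\rangle\ge 0\quad\text{for all } z\in\Gamma(x,y). \tag{1}$$

We fix a solution $y_0$ for a parameter $x_0$ and impose the constraint qualification

**(LI)** the vectors $\nabla_3 g^i(x_0,y_0,y_0)$ with $g^i(x_0,y_0,y_0)=0$ are linearly independent.

Set $w=(y,\lambda)$, $C=\mathbb R^m\times\mathbb R^s_+$ and

$$H(x,w)=\begin{bmatrix}F(x,y)+\sum_{i=1}^s\lambda^i\,\nabla_3 g^i(x,y,y)\\ -G(x,y,y)\end{bmatrix}.$$

The map $H$ is of class $C^1$. By the KKT theorem, for $(x,y)$ near $(x_0,y_0)$ the vector $y$ solves (1) exactly when, for some $\lambda$, the pair $w=(y,\lambda)$ solves the generalized equation (GE)

$$0\in H(x,w)+N_C(w). \tag{2}$$

Explicitly, (2) says that $H(x,w)=(0,a)$, where $a\ge0$, $\lambda\ge 0$ and $\lambda^ia^i=0$ for all $i$.

Let $w_0=(y_0,\lambda_0)$ be the solution of (2) corresponding to $(x_0,y_0)$. With $Q=\nabla_2H(x_0,w_0)$, consider the linear GE

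$$\xi\in Qw+N_C(w). \tag{3}$$

It is solved by $w_0$ for $\xi=\xi_0:=Qw_0-H(x_0,w_0)$. Our stability assumption is the *strong regularity* of Robinson (1980):

**(SR)** there are neighbourhoods $\mathcal U$ of $\xi_0$ and $\mathcal V$ of $w_0$ such that, for each $\xi\in\mathcal U$, the GE (3) has exactly one solution $\sigma(\xi)$ in $\mathcal V$, and $\sigma$ is Lipschitz on $\mathcal U$ with some constant $L>0$.

**Proposition 1** (Robinson, 1980). *Assume (SR). There exist an open ball $\mathcal O$ centred at $x_0$, a closed ball $\mathcal W$ centred at $w_0$ and a number $\rho>0$ with the following properties. For each $x\in\mathcal O$ the GE (2) has exactly one solution $\widetilde\Psi(x)$ in $\mathcal W$, the map $\widetilde\Psi$ is Lipschitz on $\mathcal O$, and*

$$\|w-\widetilde\Psi(x)\|\le 2L\|r\|\quad\text{whenever } x\in\mathcal O,\ w\in\mathcal W,\ r\in H(x,w)+N_C(w),\ \|r\|\le\rho. \tag{4}$$

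*Proof.* Put $e(x,w)=Qw-H(x,w)$, so that $e(x_0,w_0)=\xi_0$ and $\nabla_2e(x_0,w_0)=0$. Choose $\mathcal O\subset\mathcal A$, $\mathcal W\subset\mathcal V$ and constants $\rho,M>0$ such that on $\mathcal O\times\mathcal W$

$$\|\nabla_2e\|\le \frac1{2L},\qquad \|\nabla_1H\|\le M,\qquad e+\rho B\subset\mathcal U .$$

Shrink $\mathcal O$ so that $M\operatorname{diam}\mathcal O\le\rho$ and $L\|e(x,w_0)-\xi_0\|$ is at most half the radius of $\mathcal W$ for all $x\in\mathcal O$. Then $w\mapsto\sigma(e(x,w))$ maps $\mathcal W$ into itself and is a contraction with factor $1/2$. Its fixed point $\widetilde\Psi(x)$ solves (2).

If $x,w,r$ are as in (4), then $w=\sigma(e(x,w)+r)$. Therefore

$$\|w-\widetilde\Psi(x)\|\le\tfrac12\|w-\widetilde\Psi(x)\|+L\|r\|,$$

which is (4). The choice $r=0$ gives uniqueness. The choice $w=\widetilde\Psi(x')$, $r=H(x,w)-H(x',w)$ shows that $\ell:=2LM$ is a Lipschitz constant of $\widetilde\Psi$. $\square$

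We denote the $y$-component of $\widetilde\Psi$ by $\widetilde S$. This is the map studied by Outrata (1996). His stability assumption is that (3) has a unique solution for *every* $\xi$. The next standard fact (cf. Robinson, 1981) serves only to show that (SR) covers this assumption.

**Proposition 2.** *If (3) has a unique solution $\sigma(\xi)$ for every $\xi\in\mathbb R^{m+s}$, then (SR) holds.*

*Proof.* The graph of $N_C$ is a finite union of polyhedral convex cones. So is the graph of $\sigma$, which is its image under $(w,\nu)\mapsto(Qw+\nu,w)$. Let $K$ be one of the cones forming the graph of $\sigma$. Since $\sigma$ is single-valued, the subspace $K-K$ contains no point $(0,w)$ with $w\neq0$. Hence $\sigma$ agrees with a linear map on the projection of $K$ to the $\xi$-space.

These finitely many projections are closed and convex, and they cover $\mathbb R^{m+s}$. Every segment thus splits into finitely many pieces, on each of which $\sigma$ agrees with one of the linear maps. Any common bound on their norms is a Lipschitz constant of $\sigma$. $\square$

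Outrata also states his assumption in terms of a nonsingular matrix and a Schur complement with positive principal minors. That condition is Robinson's criterion for (SR) (Robinson, 1980, Theorem 3.1), so it is covered as well.

## 3 CHORDS AND SEMISMOOTHNESS

We first show that $\widetilde S$ is almost affine on short segments starting at $x_0$.

**Proposition 3.** *Assume (SR). For each $\varepsilon>0$ there is a $\delta>0$ such that*

$$\big\|\widetilde S(x_0+th)-(1-t)\widetilde S(x_0)-t\,\widetilde S(x_0+h)\big\|\le\varepsilon\,t(1-t)\|h\| \tag{5}$$

*whenever $\|h\|<\delta$ and $0<t<1$.*

*Proof.* For small $h$ let $w_1=(y_1,\lambda_1)=\widetilde\Psi(x_0+h)$, and consider the chord

$$w_t=(1-t)w_0+tw_1,\qquad p_t=(x_0+th,\,w_t)\in\mathcal O\times\mathcal W,\qquad 0\le t\le1 .$$

Its endpoints solve (2). Thus for $j=0,1$ we have $H(p_j)=(0,a_j)$ with $a_j\ge0$, $\lambda_j\ge0$ and $\lambda_j^ia_j^i=0$.

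By continuity, if $h$ is small enough, then $\lambda_0^i>0$ implies $\lambda_1^i>0$, and $a_0^i>0$ implies $a_1^i>0$. So the mixed products $\lambda_0^ia_1^i$ and $\lambda_1^ia_0^i$ vanish too. The nonnegative vectors $(1-t)\lambda_0+t\lambda_1$ and $(1-t)a_0+ta_1$ are therefore complementary, that is,

$$0\in(1-t)H(p_0)+tH(p_1)+N_C(w_t).$$

Consequently $H(p_t)+N_C(w_t)$ contains the vector

$$r_t:=(1-t)\big[H(p_t)-H(p_0)\big]-t\big[H(p_1)-H(p_t)\big]=t(1-t)(A'-A'')(p_1-p_0),$$

where $A'$ and $A''$ are the mean values of $\nabla H$ on the segments $[p_0,p_t]$ and $[p_t,p_1]$.

We have $\|p_1-p_0\|\le(1+\ell)\|h\|$, so both $A'$ and $A''$ tend to $\nabla H(p_0)$ as $h\to0$, uniformly in $t$. For small $h$ we thus have $\|r_t\|\le\rho$, and (4) gives

$$\|\widetilde\Psi(x_0+th)-w_t\|\le 2L(1+\ell)\,\|A'-A''\|\;t(1-t)\|h\|. \tag{6}$$

Taking the $y$-component yields (5). $\square$

The main result now follows from (5) and the Lipschitz property alone.

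**Theorem 4** (Outrata, 1996). *Assume (LI) and (SR); the latter holds in particular if (3) is uniquely solvable for every $\xi$. Then $\widetilde S$ is semismooth at $x_0$, and the limit in Definition 1 is the directional derivative $\widetilde S'(x_0;h)$.*

*Proof.* Put $f(h)=\widetilde S(x_0+h)-y_0$. For $\varepsilon$ and $\delta$ as in Prop. 3, inequality (5) reads

$$\|f(th)-tf(h)\|\le\varepsilon\,t(1-t)\|h\|\qquad(\|h\|<\delta,\ 0<t<1). \tag{7}$$

*Division by $t$.* Fix any $h\in\mathbb R^n$, and let $0<\tau'<\tau$ with $\tau\|h\|<\delta$. Apply (7) to the vector $\tau h$ with $t=\tau'/\tau$, and divide by $\tau'=t\tau$. This gives

$$\Big\|\frac{f(\tau' h)}{\tau'}-\frac{f(\tau h)}{\tau}\Big\|\le\varepsilon\|h\| .$$

By the Cauchy criterion, $\widetilde S'(x_0;h)=\lim_{\tau\downarrow0}f(\tau h)/\tau$ exists.

*Division by $1-t$.* If $\|h\|<\delta$ and $f$ is differentiable at $h$, then

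$$\frac{f(th)-tf(h)}{1-t}=f(h)-\frac{f(h)-f(th)}{1-t}\ \longrightarrow\ f(h)-\nabla f(h)h\qquad\text{as } t\uparrow1 .$$

So (7) gives $\|f(h)-\nabla f(h)h\|\le\varepsilon\|h\|$. This bound survives limits of Jacobians and convex combinations, whence

$$\|f(h)-Vh\|\le\varepsilon\|h\|\qquad\text{for all }\|h\|<\delta,\ V\in\partial f(h). \tag{8}$$

Now fix $h\in\mathbb R^n$, and let $V\in\partial f(th')=\partial\widetilde S(x_0+th')$, where $t>0$ and $t\|h'\|,\,t\|h\|<\delta$. Since $f$ has Lipschitz constant $\ell$ and $\|V\|\le\ell$, inequality (8) at the point $th'$ yields

$$\Big\|Vh-\frac{f(th)}t\Big\|\le 2\ell\|h'-h\|+\Big\|Vh'-\frac{f(th')}t\Big\|\le 2\ell\|h'-h\|+\varepsilon\|h'\| .$$

As $\varepsilon$ is arbitrary, $Vh\to\widetilde S'(x_0;h)$ when $h'\to h$ and $t\downarrow0$. $\square$

**Remark.** Condition (LI) is used only to pass from (1) to (2). By (6), the same proof shows that the whole map $\widetilde\Psi$, multipliers included, is semismooth at $x_0$.

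## 4 APPLICATIONS

Let $m=n$, and suppose that we wish to recover the parameter $x_0$ from the state $y_0$. Following Qi (1993) and Outrata (1996), we may use the Newton iteration

$$x_{k+1}=x_k-V_k^{-1}\big(\widetilde S(x_k)-y_0\big),\qquad V_k\in\partial_B\widetilde S(x_k),\quad k=1,2,\dots \tag{9}$$

Estimate (8) is exactly what the usual convergence proof requires.

**Proposition 5.** *Assume (LI) and (SR), and let every matrix in $\partial_B\widetilde S(x_0)$ be nonsingular. If $x_1$ is close enough to $x_0$, then (9) is well defined and converges superlinearly to $x_0$. If, in addition, $\nabla F$ and all $\nabla^2g^i$ are locally Lipschitz, the convergence is quadratic.*

*Proof.* The map $\partial_B\widetilde S$ is locally bounded and has a closed graph. Hence there is a $\beta$ such that, for $x$ near $x_0$, every $V\in\partial_B\widetilde S(x)$ is nonsingular with $\|V^{-1}\|\le\beta$. For small $h_k=x_k-x_0$ we get

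$$\|h_{k+1}\|\le\beta\,\|f(h_k)-V_kh_k\|,$$

and the right-hand side is $o(\|h_k\|)$ by (8).

Under the additional assumption, $\nabla H$ is locally Lipschitz, so $\|A'-A''\|=O(\|h\|)$ in (6). Then (7) and (8) hold for all small $\delta$ with $\varepsilon=c\delta$, where $c$ is a constant. Taking $\delta=2\|h_k\|$ gives $\|h_{k+1}\|\le2\beta c\|h_k\|^2$. $\square$

Theorem 4 also applies to optimization problems constrained by (1). Under (LI) and (SR), for a $C^1$ objective $J$ the reduced function $x\mapsto J(x,\widetilde S(x))$ is semismooth at $x_0$, because compositions of semismooth functions are semismooth (Mifflin, 1977). This is the property that bundle methods (Schramm and Zowe, 1992) require at each admissible parameter.
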